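\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sym}{sym}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Estimation and Inference for Peer Effects on Directed Networks with Urn Fixed Effects and Unknown Heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeng (2026) estimates peer effects with urn fixed effects and unknown heteroskedasticity when all members of a peer group interact equally. We extend this theory to directed and weighted networks. If some urn contains two groups, the covariance matrix of the demeaned outcomes identifies the endogenous effect on all of $(-1,1)$, whatever the networks and the error variances. The proof supplies new quadratic moments. Under a spectral bound on the network, they yield an asymptotically normal GMM estimator with a consistent variance estimator. We need no rank condition on the moments and no bound on group sizes, and uniform integrability of the squared errors replaces eighth moments. The rate of convergence cannot be improved, whether instruments are strong, weak, or absent.

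\medskip
Keywords: Peer effects; Conditional random assignment; Directed networks; Global identification; Heteroskedasticity; Generalized method of moments.
\end{abstract}

\section{Introduction}

Many studies of peer effects use designs in which people are allocated to groups at random within a selection pool, or urn. Roommates within housing blocks (Sacerdote, 2001) and playing partners within tournament categories (Guryan et al., 2009) are well-known cases. Models for these designs have one fixed effect per urn, and equal error variances are rarely credible. Zeng (2026) accommodates both features. Theorems 2.1--2.4 of that paper give consistency, asymptotic normality and consistent standard errors for a GMM estimator of endogenous and contextual effects.

Two gaps are left. First, the identification argument requires equal interaction within groups, and Zeng names more general networks as an open direction. Other work does not settle this question. Kelejian and Prucha (2010) and Lin and Lee (2010) allow general weight matrices and heteroskedasticity, but they assume identification through rank conditions and keep the number of regressors fixed. The covariance-based results of Rose (2017) and Martellosio (2022) restrict the error variances. Jochmans (2023) and Cai et al. (2026) allow fixed effects, heteroskedasticity and general interaction patterns, but their aim is to test the absence of peer effects. Second, Zeng's theory requires a bounded average group size, a rank condition on the instruments, convergence of population moments and, for inference, eighth moments of the errors.

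Our first contribution is a global identification theorem for every nonnegative row-normalized network, with arbitrary positive error variances. It requires only that one urn contain two groups. Keeping the usual quadratic moment is not enough for regular inference: for a directed group of three, its expected derivative can vanish at the true parameter. We construct moments to which every individual's variance contributes with the same sign, so that no pattern of heteroskedasticity can cause cancellation.

Our second contribution is estimation and inference in this larger model. The estimator of the endogenous effect is asymptotically normal at rate $\I^{1/2}$, where $\I$ is the sum of the squared link weights plus the strength of the best instrument. We do not assume that either part dominates, and we show that $\I\to\infty$ is necessary for locally uniform consistency. The assumptions of Zeng's theorems imply ours, and all four requirements in the second gap are removed.

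Methodologically, we use the zero-diagonal quadratic moments of Kelejian and Prucha (2010) and Lin and Lee (2010), made invariant to urn effects as in Jochmans (2023) and Zeng (2026). One of our two ways of obtaining invariance is the $\mathcal U$-centering of Sz\'ekely and Rizzo (2014). Our removal of the diagonal is related to the corrections of Liu and Yang (2015) and Kline et al. (2020). Selection among roots of a quadratic moment appears in Jin and Lee (2012), and the instrument is a profiled version of that in Lee (2003). Lee (2004) and Hayes and Levin (2024) show how dense interaction slows convergence, the latter in terms of the squared link weights. The main new ingredient is the pair of inequalities in Lemma~\ref{lem:positive}.

Section~\ref{sec:model} presents the model and the results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

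\section{Model and Estimation}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Let $\sym(M)=(M+M')/2$, let $\Diag(M)$ be the diagonal part of $M$, and let $J=\one\one'$ and $x^-=\max(-x,0)$. The design, the parameters and the error distributions may all vary with the sample size $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

\subsection{Model without Covariates}

There are $R$ urns, and urn $r$ has $n_r$ members. Outcomes satisfy
\begin{equation}\label{eq:pure}
Y_r=\alpha_r\one+\lambda_0W_rY_r+\eps_r,\qquad r=1,\dots,R.
\end{equation}
Stack the urns and put $W=\diag\{W_r\}=(w_{ij})$. Let $I^*$ subtract urn means. Write
\[
S(\lambda)=I-\lambda W,\qquad B(\lambda)=WS(\lambda)^{-1},\qquad B=B(\lambda_0).
\]

\begin{assumption}\label{as:W}
Each $n_r\ge3$. The matrix $W$ is nonstochastic, with $w_{ij}\ge0$, $w_{ii}=0$ and $W\one=\one$.
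\end{assumption}

Call an urn \emph{split} if its members can be divided into two nonempty parts with no link between them in either direction. An urn with two or more peer groups is split, whatever the networks inside the groups. Fix one such division for each split urn, and let $R_s$ be the number of split urns. Each part has at least two members.

\begin{assumption}\label{as:eps}
The $\eps_i$ are independent with mean zero and variances $\sigma_i^2\ge c$. Moreover, $\omega(L)=\sup_{n,i}\E[\eps_i^21\{|\eps_i|>L\}]\to0$ as $L\to\infty$.
\end{assumption}

A bounded moment of any order above two suffices for the last condition. It implies that $\Omega=\diag\{\sigma_i^2\}$ is bounded.

We build the moments in two stages. Let $W$ be the network of an urn or of one of its parts, and let $T$ be a symmetric, entrywise nonnegative matrix of the same size with zero diagonal. For $s,t\in[0,1)$ define
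\begin{equation}\label{eq:calA}
\begin{gathered}
Q=(I+tW)'T(I+tW),\qquad K=(I+tW)(I+sW)^{-1},\\
\mathcal A(T;s,t)=\sym\{Q-\Diag(Q)\Diag(K)^{-1}K\}.
\end{gathered}
\end{equation}
Lemma~\ref{lem:resolvent} shows that $K_{ii}>0$. The matrix $\mathcal A(T;s,t)$ has zero diagonal, and it equals $T$ when $t=0$.

The second stage makes the row sums zero, in two ways. For any urn, let $U_0=\mathcal A(\sym(W_r);s,t)$ and $u_0=U_0\one$, and set
\begin{equation}\label{eq:A1}
A_{1r}=U_0-b\one'-\one b'+2\diag(b),\qquad
b=\frac1{n_r-2}\Big(u_0-\frac{\one'u_0}{2n_r-2}\one\Big).
\end{equation}
For a split urn with parts of sizes $m_1$ and $m_2$, let $U_g=\mathcal A((J-I)/m_g;s,t)$ be built from the network of part $g$. Put $u_g=U_g\one$ and $p_g=\one'u_g$, which is positive by Lemma~\ref{lem:positive}. Set
\begin{equation}\label{eq:A2}
A_{2r}=\min(m_1,m_2)
\begin{pmatrix}U_1/p_1&-u_1u_2'/(p_1p_2)\\-u_2u_1'/(p_1p_2)&U_2/p_2\end{pmatrix}.
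\end{equation}
For other urns set $A_{2r}=0$. The first matrix captures the information in an urn up to a bounded loss. The second compares pairs within a part to pairs across parts, and it is informative even in the smallest split urn.

The matrices $A_l(s,t)=\diag\{A_{lr}\}$, $l=1,2$, are symmetric, have zero diagonal, and satisfy $A_{lr}\one=0$. Hence $Y'S(\lambda)'A_l(s,t)S(\lambda)Y$ is free of the urn effects and has mean zero at $\lambda=\lambda_0$, for every $(s,t)$. At $(s,t)=(\lambda^-,\lambda_0^-)$ its mean is $(\lambda_0-\lambda)d_l(\lambda)$, where
\begin{equation}\label{eq:d}
d_l(\lambda)=\tr\big[\{2A_lB+(\lambda_0-\lambda)B'A_lB\}\Omega\big],\qquad A_l=A_l(\lambda^-,\lambda_0^-).
\end{equation}

\begin{thm}[Global Identification]\label{thm:id}
Let Assumption~\ref{as:W} hold with $R_s\ge1$. Suppose that $|\lambda_0|<1$ and that the errors in \eqref{eq:pure} are uncorrelated, with mean zero and arbitrary finite positive variances. Then $d_2(\lambda)>0$ for all $\lambda\in(-1,\lambda_0]$. Consequently, $\Var(I^*Y)$ determines $\lambda_0$ uniquely in $(-1,1)$ when the variances are unknown.
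\end{thm}

\subsection{General Model}

With covariates the model is
\begin{equation}\label{eq:general}
Y_r=\alpha_r\one+\lambda_0W_rY_r+X_r\beta_0+\eps_r,\qquad \theta_0=(\lambda_0,\beta_0')'.
\end{equation}
The $k_x$ columns of $X$ may include peer averages, whose coefficients are the contextual effects. When $k_x=0$, all terms involving $X$ are omitted.

\begin{assumption}\label{as:design}
For a fixed $\bar\lambda\in(0,1)$, $\lambda_0\in\Lambda=[-\bar\lambda,\bar\lambda]$ and $\|S(\bar\lambda)^{-1}\|\le C$. The matrix $X$ is nonstochastic, $k_x$ is fixed, and $X^*=I^*X$ has full column rank.
\end{assumption}

The norm bound follows from the usual bound on row and column sums of $S(\lambda)^{-1}$ over $\Lambda$. It is automatic if $W$ is doubly stochastic, and also if the peer groups have bounded size. It excludes dominant individuals, such as the center of a growing star.

Let $P$ project onto the columns of $X^*$, and let $\Pi=I^*-P$. Define a residual, a regressor and an instrument by
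\[
e(\lambda)=\Pi S(\lambda)Y,\qquad v=\Pi WY,\qquad z(\mu)=\Pi B(\mu)PS(\mu)Y.
\]
The informative matrices in \eqref{eq:d} depend on $\lambda_0$, so we index the moments by a trial value $\mu\in\Lambda$:
\[
h(\lambda,\mu)=\begin{pmatrix}e(\lambda)'A_1(\lambda^-,\mu^-)e(\lambda)\\ e(\lambda)'A_2(\lambda^-,\mu^-)e(\lambda)\\ z(\mu)'e(\lambda)\end{pmatrix}.
\]
Let $N_r=\|W_r\|_F^2$ and $N=\sum_rN_r$. Since the moments exclude every value below $\lambda_0$, the first step takes their smallest approximate root:
\begin{equation}\label{eq:first}
\tilde\lambda=\min\Big\{\lambda\in\Lambda:\max_{\mu\in\Lambda}\|h(\lambda,\mu)\|\le\tau\Big\},\qquad \tau=(N+\|v\|^2)^{2/3}.
\end{equation}
Set $\tilde\lambda=0$ if the set is empty.

The second step is one Gauss--Newton iteration. Let $\Xi_n$ be a positive definite $3\times3$ weighting matrix that converges in probability to a fixed positive definite $\Xi$; the identity will do. With $\tilde A_l=A_l(\tilde\lambda^-,\tilde\lambda^-)$, put
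\[
\hat D=\big(2e(\tilde\lambda)'\tilde A_1v,\ 2e(\tilde\lambda)'\tilde A_2v,\ z(\tilde\lambda)'v\big)',\qquad
\hat\pi=\frac{\Xi_n\hat D}{\hat D'\Xi_n\hat D},
\]
with $\hat\pi=0$ if $\hat D=0$. The GMM estimator $\hat\theta=(\hat\lambda,\hat\beta')'$ is
\begin{equation}\label{eq:est}
\hat\lambda=\tilde\lambda+\hat\pi'h(\tilde\lambda,\tilde\lambda),\qquad
\hat\beta=(X^{*\prime}X^*)^{-1}X^{*\prime}S(\hat\lambda)Y.
\end{equation}

\subsection{Asymptotic Properties of the GMM Estimator}

Define
\[
\eta=\Pi BX\beta_0,\qquad \I=N+\|\eta\|^2.
\]
The first term of $\I$ measures the information in covariances. The second measures the information in the mean, and it may be zero or of any order.

\begin{assumption}\label{as:info}
$\I\to\infty$ and $R-R_s=o(\I)$.
\end{assumption}

The second condition is vacuous when every urn has at least two groups. It also admits connected urns, provided that they are few relative to $\I$.

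\begin{thm}[Consistency]\label{thm:rate}
Under Assumptions~\ref{as:W}--\ref{as:info}, $\tilde\lambda-\lambda_0=O_p(\I^{-1/3})$,
\[
\hat\lambda-\lambda_0=O_p(\I^{-1/2}),\qquad
\|X^*(\hat\beta-\beta_0)\|=O_p\big(1+\I^{-1/2}\|PBX\beta_0\|\big).
\]
\end{thm}

For normality, no single observation may dominate the linear moments. This is no restriction when $k_x=0$.

\begin{assumption}\label{as:lev}
$\max_iP_{ii}\to0$ and $\max_i\eta_i^2/\I\to0$.
\end{assumption}

Let $A_l^0=A_l(\lambda_0^-,\lambda_0^-)$, $D=(d_1(\lambda_0),d_2(\lambda_0),\|\eta\|^2)'$ and $\pi=\Xi D/(D'\Xi D)$. Define
\begin{equation}\label{eq:pieces}
\begin{gathered}
A_\pi=\pi_1A_1^0+\pi_2A_2^0,\qquad
\gamma=\begin{pmatrix}1\\-(X^{*\prime}X^*)^{-1}X^{*\prime}BX\beta_0\end{pmatrix},\\
F=\pi_3\eta\gamma'+\big[\,0,\ X^*(X^{*\prime}X^*)^{-1}\big],
\end{gathered}
\end{equation}
and
\[
\Sigma_n=2\tr(A_\pi\Omega A_\pi\Omega)\,\gamma\gamma'+F'\Omega F.
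\]

\begin{thm}[Asymptotic Normality]\label{thm:normal}
Under Assumptions~\ref{as:W}--\ref{as:lev}, for all large $n$ the matrix $\Sigma_n$ is positive definite and $c/\I\le(\Sigma_n)_{11}\le C/\I$. Moreover,
\[
\Sigma_n^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,I_{k_x+1}).
\]
\end{thm}

A standard two-point argument shows that no estimator has a better rate, even with Gaussian errors of known variance.

\begin{prop}\label{prop:lower}
Let Assumptions~\ref{as:W} and \ref{as:design} hold, and let $\eps\sim N(0,\sigma^2I)$ with $\sigma^2$ fixed. There is a constant $c_0>0$ with the following property. For every parameter value there is a second one, with $\lambda_1\in\Lambda$ and with information between $\I/4$ and $4\I$, such that every estimator $\check\lambda$ satisfies
\[
\max_{j=0,1}{\Pr}_j\big(|\check\lambda-\lambda_j|\ge c_0\I^{-1/2}/2\big)\ge1/4.
\]
\end{prop}

\subsection{Estimation of the Variance-Covariance Matrix}

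Let $\hat e=e(\hat\lambda)$, and let $\odot$ denote the entrywise product. For the linear part of $\Sigma_n$ we use the finite-urn correction of Zeng (2026):
\[
\hat\varsigma_r=\Gamma_r(\hat e_r\odot\hat e_r),\qquad
\Gamma_r=\frac{n_r}{n_r-2}\Big[I-\frac{J}{n_r(n_r-1)}\Big],\qquad \hat\Omega=\diag(\hat\varsigma).
\]
Zeng's correction for the quadratic part relies on equal interaction. We instead treat an urn as a cluster when it carries a small share of the information, and use squared residuals otherwise. Call urn $r$ \emph{small} if $N_r\le N^{2/3}$ and \emph{large} if not. Define $\hat A$, $\hat\gamma$ and $\hat F$ by replacing $(\pi,A_l^0,BX\beta_0,\eta)$ in \eqref{eq:pieces} with $(\hat\pi,\tilde A_l,WY,z(\tilde\lambda))$. Set
\[
\hat q=\sum_{r\text{ small}}(\hat e_r'\hat A_r\hat e_r)^2+2\sum_{r\text{ large}}\ \sum_{i,j\in r}\hat A_{ij}^2\hat e_i^2\hat e_j^2,\qquad
\hat\Sigma=\hat q\,\hat\gamma\hat\gamma'+\hat F'\hat\Omega\hat F.
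\]

\begin{thm}\label{thm:var}
Under Assumptions~\ref{as:W}--\ref{as:lev}, $\Sigma_n^{-1/2}\hat\Sigma\Sigma_n^{-1/2}\xrightarrow{p}I_{k_x+1}$.
\end{thm}

Thus $t$ and Wald tests of linear hypotheses have correct asymptotic size along every sequence satisfying the assumptions. For a predetermined $Y$, the test of $\lambda_0=0$ is a test of random assignment.

\section{Examples}\label{sec:examples}

\paragraph{Equal interaction.} In Zeng's model there are $G$ groups of sizes $m_g\ge2$, at least two per urn, with weight matrices $(J-I)/(m_g-1)$. Every urn is split, $\|S(\bar\lambda)^{-1}\|=1/(1-\bar\lambda)$, and
\[
N=\sum_g\frac{m_g}{m_g-1}\in(G,2G].
\]
At $t=0$, \eqref{eq:A1} gives $W_r-(J-I)/(n_r-1)$, which is Zeng's matrix $A_r^*$. Without covariates, our only growth condition is $G\to\infty$.

With covariates, Zeng's Assumptions 2--4 and 5(i) imply ours. Indeed, $N$ is then of order $n$, the entries of $P$ are $O(1/n)$, and $I^*BX\beta_0=BX^*\beta_0$ has bounded entries, so $\eta$ has bounded entries. Theorem~\ref{thm:rate} then gives the rate $\sqrt n$ for all of $\hat\theta$.

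\paragraph{A directed group of three.} Suppose that person 1 names person 2, person 2 names person 3, and person 3 names both others with equal weights. Inverting $I-\lambda_0W$ shows that the diagonal of $(W+W')B$ is
\[
\frac{1}{4-2\lambda_0^2-2\lambda_0^3}\,\big(1+2\lambda_0,\ 7+3\lambda_0,\ 6+2\lambda_0\big).
\]
For $\lambda_0=-3/4$ and variances $(37,2,2)$, we get $\tr\{(W+W')B\Omega\}=0$. The usual moment based on $W$ therefore has zero expected derivative at $\lambda_0$. In one urn of $G$ such groups, the centering \eqref{eq:A1} changes this derivative by only $O(1)$, by \eqref{eq:nuclear} below. So the direct extension of Zeng's moment has limiting Jacobian zero. Our estimator is asymptotically normal at rate $\sqrt G$.

\paragraph{Connected urns.} With $R=1$, Assumption~\ref{as:info} reduces to $\I\to\infty$. The theorems then cover the ordinary row-normalized spatial autoregression with an intercept and unknown heteroskedasticity, without an identification assumption. With many connected urns some restriction is needed. If every urn is one complete group of size $m$ and $k_x=0$, then $I^*Y=I^*\eps/\{1+\lambda_0/(m-1)\}$, and the demeaned data cannot separate $\lambda_0$ from the scale of the errors.

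\section{Conclusion}\label{sec:conclusion}

Equal interaction is not needed to identify peer effects under urn fixed effects and unknown heteroskedasticity. Two groups in one urn suffice for identification on any row-normalized network. Under a spectral bound, the identifying moments give feasible normal inference at the best possible rate.

The optimality result concerns the rate and not the asymptotic variance, and we have not studied finite-sample performance. Networks with isolated or dominant individuals, and errors with common group shocks, remain outside the inference theory.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cai, L., Li, W., Guo, X., 2026. Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.
\item de Jong, P., 1987. A central limit theorem for generalized quadratic forms. Probability Theory and Related Fields 75, 261--277.
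\item Guryan, J., Kroft, K., Notowidigdo, M.J., 2009. Peer effects in the workplace: Evidence from random groupings in professional golf tournaments. American Economic Journal: Applied Economics 1(4), 34--68.
\item Hayes, A., Levin, K., 2024. Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.
\item Jin, F., Lee, L.F., 2012. Approximated likelihood and root estimators for spatial interaction in spatial autoregressive models. Regional Science and Urban Economics 42, 446--458.
\item Jochmans, K., 2023. Testing random assignment to peer groups. Journal of Applied Econometrics 38, 321--333.
\item Kelejian, H.H., Prucha, I.R., 2010. Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. Journal of Econometrics 157, 53--67.
\item Kline, P., Saggio, R., S{\o}lvsten, M., 2020. Leave-out estimation of variance components. Econometrica 88, 1859--1898.
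\item Lee, L.F., 2003. Best spatial two-stage least squares estimators for a spatial autoregressive model with autoregressive disturbances. Econometric Reviews 22, 307--335.
\item Lee, L.F., 2004. Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. Econometrica 72, 1899--1925.
\item Lin, X., Lee, L.F., 2010. GMM estimation of spatial autoregressive models with unknown heteroskedasticity. Journal of Econometrics 157, 34--52.
\item Liu, S.F., Yang, Z., 2015. Modified QML estimation of spatial autoregressive models with unknown heteroskedasticity and nonnormality. Regional Science and Urban Economics 52, 50--70.
\item Martellosio, F., 2022. Non-identifiability in network autoregressions. arXiv:2011.11084.
\item Rose, C.D., 2017. Identification of peer effects through social networks using variance restrictions. Econometrics Journal 20, S47--S60.
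\item Sacerdote, B., 2001. Peer effects with random assignment: Results for Dartmouth roommates. Quarterly Journal of Economics 116, 681--704.
\item Sz\'ekely, G.J., Rizzo, M.L., 2014. Partial distance correlation with methods for dissimilarities. Annals of Statistics 42, 2382--2412.
\item Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. Theory of Probability and Its Applications 5, 302--305.
\item Zeng, Y., 2026. Estimation and inference for peer effects under conditional random assignment. arXiv:2608.16468.
\end{list}

\appendix
\part*{Appendix}

\section{Preliminaries}

\subsection{Sign Properties of the Moment Matrices}

In this subsection $W$ is any nonnegative matrix with zero diagonal and unit row sums, and $T$, $Q$, $K$ are as in \eqref{eq:calA}.

\begin{lem}\label{lem:resolvent}
For each $k$ and $s\in[0,1)$ there is $\phi_k(s)\in[-s,s]$ such that, for all $t\in[0,1)$ and $j\ne k$,
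\[
K_{kk}=\frac{1+t\phi_k(s)}{1+s\phi_k(s)}\ge\frac{1-st}2,\qquad
|K_{jk}|\le\frac{|s-t|}{1-st}K_{kk}.
\]
\end{lem}

\begin{proof}
Let $g$ be column $k$ of $(I+sW)^{-1}$. For $j\ne k$ we have $g_j=-s(Wg)_j$, so $|g_j|\le s\|g\|_\infty$. Hence $\|g\|_\infty=|g_k|>0$. Since $w_{kk}=0$, the ratio $\phi_k(s)=(Wg)_k/g_k$ lies in $[-s,s]$. The $k$th equation gives $g_k=1/\{1+s\phi_k(s)\}\ge1/2$. Column $k$ of $K$ is $g+tWg$. Thus $K_{kk}=g_k\{1+t\phi_k(s)\}\ge g_k(1-st)$, and $|K_{jk}|=|(t-s)(Wg)_j|\le|s-t|g_k$.
\end{proof}

\begin{lem}\label{lem:positive}
(i) Let $-1<\lambda\le\lambda_0<1$, $\delta=\lambda_0-\lambda$ and $U=\mathcal A(T;\lambda^-,\lambda_0^-)$. For every $k$,
\[
(2UB+\delta B'UB)_{kk}\ge\tfrac12(1-\lambda_0^2)(TW)_{kk}.
\]
(ii) For all $s,t\in[0,1)$, $\ \one'\mathcal A(T;s,t)\one\ge\tfrac12\{1-\max(s,t)\}\one'T\one$.
\end{lem}

\begin{proof}
(i) By continuity in $\lambda$ we may take $\delta>0$. Let $M=S(\lambda)S(\lambda_0)^{-1}=I+\delta B$. As $U$ is symmetric with zero diagonal, the left side equals $(M'UM)_{kk}/\delta$.

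If $\lambda_0\ge0$, then $U=T$, and $B=\sum_{j\ge0}\lambda_0^jW^{j+1}\ge W$ entrywise. The left side is therefore at least $2(TW)_{kk}$.

If $\lambda_0<0$, put $s=-\lambda$ and $t=-\lambda_0$, so that $\delta=s-t$. Then $M=K^{-1}$ is the matrix $K$ with $s$ and $t$ interchanged, and $M'QM=(I+sW)'T(I+sW)$. Let $a_k=(TW)_{kk}\ge0$ and $b_k=(W'TW)_{kk}\ge0$. Symmetrization does not change a quadratic form, so
\[
(M'UM)_{kk}=2sa_k+s^2b_k-(2ta_k+t^2b_k)\frac{M_{kk}}{K_{kk}}.
\]
With $\phi=\phi_k(t)$ and $\psi=\phi_k(s)$, Lemma~\ref{lem:resolvent} gives
\[
\frac{M_{kk}}{K_{kk}}=\frac{(1+s\phi)(1+s\psi)}{(1+t\phi)(1+t\psi)}.
\]
Expanding the products shows that
\begin{align*}
s(1+t\phi)(1+t\psi)-t(1+s\phi)(1+s\psi)&=\delta(1-st\phi\psi),\\
s^2(1+t\phi)(1+t\psi)-t^2(1+s\phi)(1+s\psi)&=\delta\{s(1+t\phi)+t(1+s\psi)\}.
\end{align*}
Consequently
\[
\frac{(M'UM)_{kk}}\delta=\frac{2a_k(1-st\phi\psi)+b_k\{s(1+t\phi)+t(1+s\psi)\}}{(1+t\phi)(1+t\psi)}.
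\]
The coefficient of $b_k$ is positive, $|st\phi\psi|\le t^2$, and the denominator lies in $(0,4]$. This proves (i).

(ii) Write $Q=\tilde QK$, where $\tilde Q=(I+tW)'T(I+sW)\ge T$ entrywise. Since $K\one=\frac{1+t}{1+s}\one$ and $Q_{ii}=\sum_j\tilde Q_{ij}K_{ji}$,
\[
\one'\mathcal A(T;s,t)\one=\frac{1+t}{1+s}\sum_i\sum_{j\ne i}\tilde Q_{ij}\Big(1-\frac{K_{ji}}{K_{ii}}\Big).
\]
The leading factor is at least $1/2$. By Lemma~\ref{lem:resolvent}, each bracket is at least
\[
1-\frac{|s-t|}{1-st}=\frac{\{1-\max(s,t)\}\{1+\min(s,t)\}}{1-st}\ge1-\max(s,t).\qedhere
\]
\end{proof}

\subsection{Uniform Boundedness}

Each row of $W_r$ has squared norm in $[1/n_r,1]$, so $1\le N_r\le n_r$. By the Neumann series, the entries of $\bar\lambda W$ and of $S(\lambda)^{-1}$, $\lambda\in\Lambda$, are dominated in absolute value by those of $S(\bar\lambda)^{-1}$. Under Assumption~\ref{as:design}, therefore, $W$, $S(\lambda)^{-1}$, $B(\lambda)$ and their derivatives of any fixed order have bounded spectral norm. Also $\|B\|_F\le C\sqrt N$.

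Call a matrix $A$ \emph{admissible} if it is symmetric and block diagonal by urn, has zero diagonal, and satisfies
\[
A_r\one=0,\qquad\|A\|\le C,\qquad\|A_r\|_F^2\le CN_r\quad\text{for all }r.
\]
Let $\partial$ stand for any of the identity, $\partial_s$, $\partial_t$ and $\partial_s\partial_t$.

\begin{lem}\label{lem:bounds}
Let Assumptions~\ref{as:W}--\ref{as:design} hold.

(i) The matrices $\partial A_l(s,t)$ are admissible, uniformly on $[0,\bar\lambda]^2$.

(ii) There is a constant $C_1$ such that $d_1(\lambda)+C_1d_2(\lambda)\ge cN-C(R-R_s)$ for all $\lambda\in[-\bar\lambda,\lambda_0]$.
\end{lem}

\begin{proof}
(i) The linear restrictions are preserved by differentiation, so only the norms need checking. We have $\|\partial K\|\le C$ and $K_{ii}\ge c$, and $\Diag$ increases neither the spectral nor the Frobenius norm. The product rule gives $\|\partial\mathcal A(T)\|\le C\|T\|$ and $\|\partial\mathcal A(T)\|_F\le C\|T\|_F$.

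In \eqref{eq:A1}, $\|\partial b\|\le\sqrt{n_r}\|\partial U_0\|/(n_r-2)$. Hence
\begin{equation}\label{eq:nuclear}
\|\partial(A_{1r}-U_0)\|_*\le4\sqrt{n_r}\|\partial b\|\le12\|\partial U_0\|\le C.
\end{equation}
Since $N_r\ge1$, this proves the claim for $A_1$.

In \eqref{eq:A2}, put $m=\min(m_1,m_2)$, $\bar u_g=u_g/\sqrt{m_g}$ and $\bar p_g=p_g/m_g$. Because $\|(J-I)/m_g\|_F\le1$, the quantities $\|\partial U_g\|_F$, $\|\partial\bar u_g\|$ and $|\partial\bar p_g|$ are bounded. Lemma~\ref{lem:positive}(ii) gives $\bar p_g\ge(1-\bar\lambda)/4$. The blocks of $A_{2r}$ are $(m/m_g)U_g/\bar p_g$ and $-(m/\sqrt{m_1m_2})\bar u_1\bar u_2'/(\bar p_1\bar p_2)$ and its transpose. Thus $\|\partial A_{2r}\|_F\le C$.

(ii) We have $\tr\{\sym(W_r)W_r\}\ge N_r/2$. By Lemma~\ref{lem:positive}(i) and \eqref{eq:nuclear}, urn $r$ contributes at least $cN_r-C$ to $d_1$.

In a split urn, $B$ is block diagonal by part, so the off-diagonal blocks of $A_{2r}$ do not enter \eqref{eq:d}. If $W_g$ is the network of part $g$, then $\tr\{(J-I)W_g\}/m_g=1$. By Lemma~\ref{lem:positive}(i), the urn contributes to $d_2$ at least
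\begin{equation}\label{eq:splitbound}
\tfrac12(1-\lambda_0^2)\Big(\frac m{p_1}+\frac m{p_2}\Big)\min_i\sigma_i^2.
\end{equation}
For the smaller part, $m/p_g=1/\bar p_g\ge c$. So $d_1\ge cN-CR$ and $d_2\ge cR_s$, and we take $C_1=C/c$.
\end{proof}

\subsection{Limit Theorems for Linear Quadratic Forms}

For a smooth scalar or vector function on a fixed interval, $\sup\|f\|\le C\int(\|f\|+\|f'\|)$. Applying this in each argument gives, on a fixed rectangle,
\begin{equation}\label{eq:sup}
\sup\|f\|\le C\sum_\partial\iint\|\partial f\|.
\end{equation}
A uniform bound on the $\E\|\partial f\|$ therefore bounds $\E\sup\|f\|$.

For $L\ge1$, let $\check\eps_i$ be $\eps_i1\{|\eps_i|\le L\}$ minus its mean, and let $\rho_i=\eps_i-\check\eps_i$. Then $|\check\eps_i|\le2L$, $\E\rho_i=0$ and $\E\rho_i^2\le\omega(L)$. We write $C_L$ for constants that depend on $L$. We use the following case of Whittle (1960, Theorem 2). If the $x_i$ are independent and centered, with eighth moments bounded by $C_L$, and $H$ has zero diagonal, then
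\begin{equation}\label{eq:whittle}
\E(f'x)^4\le C_L\|f\|^4,\qquad\E(x'Hx)^4\le C_L\|H\|_F^4.
\end{equation}

Part (iii) of the next lemma is of the type studied by de Jong (1987). We prove it because our errors need not have fourth moments.

\begin{lem}\label{lem:limit}
Let Assumption~\ref{as:eps} hold. Let $M$, $H$ and $f$ be nonstochastic, with $H$ symmetric and of zero diagonal. Put $Z=\eps'H\eps+f'\eps$.

(i) $\E Z=0$ and $\Var Z=2\tr(H\Omega H\Omega)+f'\Omega f$. This variance lies between two constant multiples of $\|H\|_F^2+\|f\|^2$.

(ii) For every $L\ge1$,
\[
\E|\eps'M\eps-\tr(M\Omega)|\le CL^2(\|M\|\,\|M\|_*)^{1/2}+2\omega(L)\|M\|_*.
\]

(iii) If $c\le\|H\|_F^2+\|f\|^2\le C$, $\|H\|\to0$ and $\|f\|_\infty\to0$, then $Z/\sqrt{\Var Z}\xrightarrow{d}N(0,1)$.
\end{lem}

\begin{proof}
(i) The variables $\eps_i$ and $\eps_i\eps_j$, $i<j$, are centered and mutually uncorrelated.

(ii) The off-diagonal part has variance at most $C\|M\|_F^2\le C\|M\|\,\|M\|_*$. The sum $\sum_iM_{ii}\eps_i^21\{|\eps_i|\le L\}$ has variance at most $L^4\|M\|_F^2$. The centered remainder has mean absolute value at most $2\omega(L)\sum_i|M_{ii}|\le2\omega(L)\|M\|_*$.

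(iii) Replacing $\eps$ by $\check\eps$ changes $Z$ by at most $C\omega(L)^{1/2}$ in $L^2$. It thus suffices to show, for fixed $L$ and real $y$, that the truncated form $\check Z$ satisfies
\[
\E e^{\mathrm iy\check Z}-e^{-y^2\Var(\check Z)/2}\to0.
\]
Replace the $\check\eps_i$ one at a time by independent centered normal variables with the same variances. At step $i$ the form is affine in coordinate $i$. Its intercept and its slope $f_i+2\sum_jH_{ij}x_j$ depend only on the other current coordinates $x_j$. A third-order Taylor expansion and \eqref{eq:whittle} bound the total change in the characteristic function by $C_L|y|^3\sum_iq_i^{3/2}$, where $q_i=f_i^2+\sum_jH_{ij}^2$. This tends to zero because $\sum_iq_i\le C$ and $\max_iq_i\to0$.

After diagonalization, the Gaussian form is $\sum_j\{a_j(\chi_j^2-1)+b_j\chi_j\}$ with independent standard normal $\chi_j$. Here $\max_j|a_j|\to0$ and $\sum_j(2a_j^2+b_j^2)=\Var\check Z\le C$. Its log characteristic function is
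\[
\sum_j\Big\{-\mathrm iya_j-\tfrac12\log(1-2\mathrm iya_j)-\frac{y^2b_j^2}{2(1-2\mathrm iya_j)}\Big\}=-\frac{y^2}2\Var\check Z+o(1).\qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:id}: Identification}

The bound \eqref{eq:splitbound} uses only Lemma~\ref{lem:positive}. It is positive for each split urn, so $d_2(\lambda)>0$.

Suppose that $(\lambda,\Omega_1)$ and $(\lambda_0,\Omega)$ give the same $\Var(I^*Y)$, labeled so that $\lambda<\lambda_0$. Let $A=A_2(\lambda^-,\lambda_0^-)$. The matrix $S(\lambda)'AS(\lambda)$ annihilates vectors that are constant within urns. Hence $\tr\{S(\lambda)'AS(\lambda)\Var(I^*Y)\}$ equals $\tr(A\Omega_1)=0$ under the first pair, and $(\lambda_0-\lambda)d_2(\lambda)>0$ under the second. This is a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:rate}: Consistency}

The matrix $B(\mu)$ preserves the space of vectors that are constant within urns. Therefore
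\[
v=\eta+\Pi B\eps,\qquad e(\lambda)=\Pi\eps+(\lambda_0-\lambda)v,
\]
and $\Pi B(\mu)P=\Pi B(\mu)(I-\Pi)$. The last identity gives $z(\mu)=v-\Pi B(\mu)e(\mu)$. Taking the mean of this expression, and the centered part of the definition of $z(\mu)$, yields
\begin{equation}\label{eq:z}
\begin{aligned}
\bar z(\mu):=\E z(\mu)&=\eta-(\lambda_0-\mu)\Pi B(\mu)\eta,\\
z(\mu)-\bar z(\mu)&=\Pi B(\mu)P\{I+(\lambda_0-\mu)B\}\eps.
\end{aligned}
\end{equation}
Since $\|v-\eta\|=O_p(\sqrt N)$, both $(N+\|v\|^2)/\I$ and its reciprocal are $O_p(1)$. The same holds for $\tau/\I^{2/3}$.

\begin{lem}\label{lem:expand}
Let Assumptions~\ref{as:W}--\ref{as:info} hold and let $A=A_l(s,t)$. Uniformly in $(s,t)\in[0,\bar\lambda]^2$ and $\mu\in\Lambda$:
\begin{enumerate}
\item[(a)] $\eps'\Pi A\Pi\eps=\eps'A\eps+O_p(1)=O_p(\I^{1/2})$;
\item[(b)] $\eps'\Pi Av=\tr(AB\Omega)+o_p(\I)$;
\item[(c)] $v'Av=\eta'A\eta+\tr(B'AB\Omega)+o_p(\I)=O_p(\I)$;
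\item[(d)] $z(\mu)'\Pi\eps=\eta'\eps+(\lambda_0-\mu)O_p(\I^{1/2})+O_p(1)=O_p(\I^{1/2})$;
\item[(e)] $z(\mu)'v=\bar z(\mu)'\eta+O_p(\I^{1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
Each moment bound below also holds after differentiation in $s$, $t$ or $\mu$, by Lemma~\ref{lem:bounds}(i) and the bounds preceding it. Uniformity then follows from \eqref{eq:sup}. Note that $\E\|PM\eps\|^2\le Ck_x\|M\|^2$ for nonstochastic $M$, and that $\Pi A\Pi=(I-P)A(I-P)$.

For (a), the difference of the two forms is $-2(P\eps)'PA\eps+(P\eps)'A(P\eps)=O_p(1)$. Also $\E|\eps'A\eps|\le C\sqrt N$.

For (b) and (c), the terms linear in $\eps$ are $O_p(\|\eta\|)$. The quadratic terms have matrices $\Pi A\Pi B$ and $B'\Pi A\Pi B$. These have bounded spectral norm and nuclear norm at most $C\|A\|_F\|B\|_F\le C\I$. By Lemma~\ref{lem:limit}(ii), the quadratic terms differ from their means by $o(\I)$ in $L^1$. The matrix $\Pi A\Pi-A$ has bounded norm and rank at most $2k_x$, so dropping $\Pi$ changes the means by $O(1)$.

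For (d), use \eqref{eq:z}. We have $\eta'B(\mu)'\Pi\eps=O_p(\|\eta\|)$. The term $\{z(\mu)-\bar z(\mu)\}'\Pi\eps$ is the inner product of $P\{I+(\lambda_0-\mu)B\}\eps$ and $PB(\mu)'\Pi\eps$, and both have norm $O_p(1)$.

For (e), $\bar z(\mu)'B\eps=O_p(\|\eta\|)$, $\|z(\mu)-\bar z(\mu)\|=O_p(1)$ and $\|v\|=O_p(\I^{1/2})$.
\end{proof}

\emph{First step.} Parts (a) and (d) give $\max_\mu\|h(\lambda_0,\mu)\|=O_p(\I^{1/2})$. With probability approaching one, the set in \eqref{eq:first} therefore contains $\lambda_0$, and $\tilde\lambda\le\lambda_0$.

For $\lambda\le\lambda_0$ put $\delta=\lambda_0-\lambda$ and $A_l=A_l(\lambda^-,\lambda_0^-)$. Lemma~\ref{lem:expand} gives, uniformly in such $\lambda$,
\begin{align*}
h_l(\lambda,\lambda_0)&=\delta\{d_l(\lambda)+\delta\eta'A_l\eta+o_p(\I)\}+O_p(\I^{1/2}),\qquad l=1,2,\\
h_3(\lambda,\lambda_0)&=\delta\{\|\eta\|^2+o_p(\I)\}+O_p(\I^{1/2}).
\end{align*}
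Choose a constant $C_2\ge1+2\sup\|A_1+C_1A_2\|$. By Lemma~\ref{lem:bounds}(ii),
\[
(1,C_1,C_2)\,h(\lambda,\lambda_0)\ge\delta\{cN+\|\eta\|^2-C(R-R_s)+o_p(\I)\}+O_p(\I^{1/2}).
\]
By Assumption~\ref{as:info}, the term in braces exceeds $c\I$ with probability approaching one. Evaluating at $\tilde\lambda$ gives $c(\lambda_0-\tilde\lambda)\I\le C\tau+O_p(\I^{1/2})$. Hence $\tilde\delta:=\lambda_0-\tilde\lambda=O_p(\I^{-1/3})$.

\emph{Second step.} Let $\Upsilon$ be a random seminorm on matrices with $\E\Upsilon(A)\le C\|A\|_F$ for nonstochastic admissible $A$. With probability approaching one, $|\tilde\lambda^--\lambda_0^-|\le\I^{-1/4}$. On that event,
\begin{equation}\label{eq:equi}
\Upsilon(\tilde A_l-A_l^0)\le\int_0^{\bar\lambda}1\{|t-\lambda_0^-|\le\I^{-1/4}\}\,\Upsilon\Big(\frac{d}{dt}A_l(t,t)\Big)dt=o_p(\I^{1/2}),
\end{equation}
because the integral has mean at most $C\I^{-1/4}\sqrt N$.

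The definitions give the exact identities
\begin{align*}
h_l(\tilde\lambda,\tilde\lambda)&=\eps'\Pi\tilde A_l\Pi\eps+\tilde\delta\hat D_l-\tilde\delta^2v'\tilde A_lv,\qquad l=1,2,\\
h_3(\tilde\lambda,\tilde\lambda)&=z(\tilde\lambda)'\Pi\eps+\tilde\delta\hat D_3.
\end{align*}
Apply Lemma~\ref{lem:expand}, and \eqref{eq:equi} with $\Upsilon(A)=|\eps'A\eps|$. Since $\tilde\delta^2\I=O_p(\I^{1/3})$,
\[
h(\tilde\lambda,\tilde\lambda)=\xi+\tilde\delta\hat D+o_p(\I^{1/2}),\qquad
\xi=(\eps'A_1^0\eps,\ \eps'A_2^0\eps,\ \eta'\eps)'=O_p(\I^{1/2}).
\]
Next, $|\tr\{(\tilde A_l-A_l^0)B\Omega\}|\le C|\tilde\delta|N$, so parts (b), (c) and (e) give $\hat D=D+o_p(\I)$. Lemma~\ref{lem:bounds} and Assumption~\ref{as:info} give $c\I\le\|D\|\le C\I$ for large $n$. Thus $\|\pi\|\le C/\I$ and $\hat\pi=\pi+o_p(1/\I)$. Because $\hat\pi'\hat D=1$ with probability approaching one,
\begin{equation}\label{eq:linear}
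\hat\lambda-\lambda_0=\pi'\xi+o_p(\I^{-1/2})=\eps'A_\pi\eps+\pi_3\eta'\eps+o_p(\I^{-1/2}).
\end{equation}
This is $O_p(\I^{-1/2})$. The claim for $\hat\beta$ follows from
\[
X^*(\hat\beta-\beta_0)=P\eps-(\hat\lambda-\lambda_0)(PBX\beta_0+PB\eps).
\]
\qed

\subsection{Proof of Theorem~\ref{thm:normal}: Asymptotic Normality}\label{sec:normalproof}

Let $V=\|A_\pi\|_F^2+\pi_3^2\|\eta\|^2$. Since $\|\pi\|\le C/\I$, we have $V\le C/\I$. By the Cauchy--Schwarz inequality,
\[
1=\pi'D=2\tr(A_\pi B\Omega)+\pi_3\|\eta\|^2\le C(V\I)^{1/2},
\]
so $V\ge c/\I$.

Take any nonstochastic sequence of nonzero vectors $a=(a_0,a_1')'$. Put
\[
\kappa=a'\gamma,\qquad x=X^*(X^{*\prime}X^*)^{-1}a_1,\qquad H=\kappa A_\pi,\qquad f=Fa=\kappa\pi_3\eta+x.
\]
Then $a'\Sigma_na=\Var(\eps'H\eps+f'\eps)$. As $x'\eta=0$, we have $\|H\|_F^2+\|f\|^2=\kappa^2V+\|x\|^2$. By Lemma~\ref{lem:limit}(i), $a'\Sigma_na$ lies between two constant multiples of $\kappa^2/\I+\|x\|^2$, which is positive. This proves the claims about $\Sigma_n$.

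Rescale $a$ so that $\kappa^2/\I+\|x\|^2=1$. Then
\begin{equation}\label{eq:Hf}
\begin{gathered}
\|H\|\le C\I^{-1/2},\qquad\|H_r\|_F^2\le CN_r/\I,\\
\|f\|_\infty\le C\I^{-1/2}\|\eta\|_\infty+\max_iP_{ii}^{1/2}\to0.
\end{gathered}
\end{equation}
By \eqref{eq:est}, $a'(\hat\theta-\theta_0)=\hat\kappa(\hat\lambda-\lambda_0)+x'\eps$, where $\hat\kappa=a'\hat\gamma=\kappa-x'B\eps=\kappa+O_p(1)$. With \eqref{eq:linear}, this gives
\[
a'(\hat\theta-\theta_0)=\eps'H\eps+f'\eps+o_p(1).
\]
Lemma~\ref{lem:limit}(iii) shows that $a'(\hat\theta-\theta_0)/(a'\Sigma_na)^{1/2}\xrightarrow{d}N(0,1)$. Take $a$ proportional to $\Sigma_n^{-1/2}b$ for an arbitrary fixed $b\ne0$, and apply the Cram\'er--Wold device.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Note that $\I\ge1$. For $c_0\le\bar\lambda$, choose $\lambda_1\in\Lambda$ so that $\delta=\lambda_0-\lambda_1$ satisfies $|\delta|=c_0\I^{-1/2}$. The vector $y_*=(I-\Pi)S(\lambda_1)\E_0Y$ lies in the span of the urn dummies and $X$. Let its coefficients be the urn effects and the slope $\beta_1$ of the second parameter value. The instrument at that value is $\Pi B(\lambda_1)y_*=\bar z(\lambda_1)$. By \eqref{eq:z}, its norm is within a factor of two of $\|\eta\|$ when $c_0$ is small.

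The vector $S(\lambda_1)Y-y_*$ is a one-to-one function of the data. Under the second value it is $N(0,\sigma^2I)$. Under the first it is $N(\delta\eta,\sigma^2MM')$, with $M=I+\delta B$. For small $c_0$ the eigenvalues $\ell_i$ of $MM'$ lie in $[1/4,4]$. The Kullback--Leibler divergence is then
\[
\frac{\delta^2\|\eta\|^2}{2\sigma^2}+\frac12\sum_i(\ell_i-1-\log\ell_i)\le C\big(\delta^2\|\eta\|^2+\|MM'-I\|_F^2\big)\le Cc_0^2.
\]
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The events $\{|\check\lambda-\lambda_j|<|\delta|/2\}$, $j=0,1$, are disjoint. So the two error probabilities sum to at least $1/2$.\qed

\subsection{Proof of Theorem~\ref{thm:var}}

Keep the notation and normalization of Appendix~\ref{sec:normalproof}. It suffices to prove that $a'\hat\Sigma a-a'\Sigma_na=o_p(1)$ for every such sequence $a$. The theorem then follows by taking $a$ proportional to $\Sigma_n^{-1/2}b$ and polarizing.

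Put $\hat H=\hat\kappa\hat A$ and $\hat f=\hat Fa=\hat\kappa\hat\pi_3z(\tilde\lambda)+x$. We have
\begin{equation}\label{eq:coef}
\kappa\pi=O(\I^{-1/2}),\qquad\hat\kappa\hat\pi-\kappa\pi=o_p(\I^{-1/2}).
\end{equation}
Write $\hat e=\eps^*+\Delta$, where $\eps^*=I^*\eps$ and $\Delta=-P\eps+(\lambda_0-\hat\lambda)v$. By Theorem~\ref{thm:rate}, $\|\Delta\|=O_p(1)$.

\subsubsection{The linear part}

We show that $\hat f'\hat\Omega\hat f-f'\Omega f=o_p(1)$. The matrix $\Gamma=\diag\{\Gamma_r\}$ is symmetric, with absolute row sums below $5$. For $i$ in urn $r$,
\[
\E\eps_i^{*2}=(1-2/n_r)\sigma_i^2+n_r^{-2}\sum_{j\in r}\sigma_j^2.
\]
It follows, as in Zeng (2026), that $\Gamma(\eps^*\odot\eps^*)$ has mean $(\sigma_i^2)_i$.

Let $g=\Gamma(f\odot f)$. Then $\|g\|_1\le C$, $\|g\|_\infty\to0$ and $f'\hat\Omega f=\sum_ig_i\hat e_i^2$. Lemma~\ref{lem:limit}(ii) with $M=I^*\diag(g)I^*$ gives $\sum_ig_i\eps_i^{*2}=f'\Omega f+o_p(1)$. Moreover,
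\[
\Big|\sum_ig_i(\hat e_i^2-\eps_i^{*2})\Big|\le\|g\|_\infty\|\Delta\|^2+2\|g\|_\infty^{1/2}\|\Delta\|\Big(\sum_i|g_i|\eps_i^{*2}\Big)^{1/2}=o_p(1).
\]

It remains to replace $f$ by $\hat f$. Let $y_0=\I^{-1/2}\eta$, and let $y_1,\dots,y_{k_x}$ be an orthonormal basis for the columns of $X^*$. By \eqref{eq:z} and \eqref{eq:coef}, $\hat f-f$ is a linear combination of $y_0$ and the $\Pi B(\tilde\lambda)y_j$, $0\le j\le k_x$, with $o_p(1)$ coefficients. Define the nonstochastic envelope
\[
\bar y_i=|y_{0i}|+\sum_{j=0}^{k_x}\sup_{\mu\in\Lambda}|(\Pi B(\mu)y_j)_i|.
\]
The one-dimensional form of \eqref{eq:sup} and Minkowski's inequality give $\|\bar y\|\le C$. Thus $|\hat f_i^2-f_i^2|\le o_p(1)q_i$ uniformly in $i$, where the $q_i=\bar y_i^2+f_i^2$ have bounded sum. Finally,
\[
\sum_iq_i|\hat\varsigma_i|\le2\sum_{i,j}q_i|\Gamma_{ij}|(\eps_j^{*2}+\Delta_j^2)=O_p(1).
\]
Hence $\hat f'\hat\Omega\hat f-f'\hat\Omega f=o_p(1)$.

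\subsubsection{The quadratic part}

For a symmetric block diagonal $A$ and vectors $y,u$, define two vectors.
\begin{itemize}
\item $\Psi(A;y,u)$ has an entry $y_r'A_ru_r$ for each small urn, and an entry $\sqrt2A_{ij}y_iu_j$ for each ordered pair in a large urn.
\item $\Phi(A;y)$ has an entry $\|A_ry_r\|$ for each small urn, and an entry $(2\sum_iA_{ij}^2y_i^2)^{1/2}$ for each member $j$ of a large urn.
\end{itemize}
The map $\Psi$ is linear in each argument, and its norm is symmetric in $y$ and $u$. We have $\hat\kappa^2\hat q=\|\Psi(\hat H;\hat e,\hat e)\|^2$. For nonstochastic $A$ with zero diagonal,
\begin{equation}\label{eq:means}
\E\|\Psi(A;\eps,\eps)\|^2=2\tr(A\Omega A\Omega),\qquad\E\|\Phi(A;\eps)\|^2\le C\|A\|_F^2.
\end{equation}

\emph{True errors and true matrix.} We claim that
\begin{equation}\label{eq:oracle}
\|\Psi(H;\eps,\eps)\|^2=2\tr(H\Omega H\Omega)+o_p(1),\qquad\|\Phi(H;\eps)\|_\infty=o_p(1).
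\end{equation}
By \eqref{eq:Hf} and the definition of a small urn,
\[
\zeta_n:=\sum_{r\text{ small}}\|H_r\|_F^4+\sum_j\Big(\sum_iH_{ij}^2\Big)^2\le C\,\frac{N^{2/3}+1}{\I}\to0.
\]
Fix $L$ and consider $\|\Psi(H;\check\eps,\check\eps)\|^2$. Urns are independent. By \eqref{eq:whittle}, a small urn contributes at most $C_L\|H_r\|_F^4$ to its variance. In a large urn, changing $\check\eps_j$ changes the sum by at most $C_L\sum_iH_{ij}^2$. The Efron--Stein inequality therefore gives
\[
\Var\|\Psi(H;\check\eps,\check\eps)\|^2\le C_L\zeta_n.
\]
Also $\E\|\Phi(H;\check\eps)\|_4^4\le C_L\zeta_n$, by \eqref{eq:whittle} and Minkowski's inequality. The truncation errors satisfy
\[
\E\|\Psi(H;\eps,\eps)-\Psi(H;\check\eps,\check\eps)\|^2+\E\|\Phi(H;\rho)\|^2\le C\omega(L).
\]
Here we use that the variables $\eps_i\eps_j-\check\eps_i\check\eps_j$, $i<j$, are centered and uncorrelated, with variances at most $C\omega(L)$. Letting $n\to\infty$ and then $L\to\infty$ proves \eqref{eq:oracle}.

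\emph{Estimated matrix.} The map $\Upsilon(A)=\|\Psi(A;\eps,\eps)\|+\|\Phi(A;\eps)\|$ is a seminorm. By \eqref{eq:means}, the bound \eqref{eq:equi} applies to it, and $\Upsilon(A_l^0)=O_p(\I^{1/2})$. With \eqref{eq:coef}, this gives
\begin{equation}\label{eq:Hhat}
\|\Psi(\hat H-H;\eps,\eps)\|+\|\Phi(\hat H-H;\eps)\|=o_p(1).
\end{equation}
Also $\|\hat H\|=O_p(\I^{-1/2})$ and $\|\hat H\|_F=O_p(\sqrt{N/\I})$.

\emph{Residuals.} Let $\nu$ equal minus the urn mean of $\eps$ on large urns, and zero on small urns. Since $\hat H_r\one=0$, we may replace $\hat e$ by $\eps+\nu+\Delta$ in $\Psi(\hat H;\hat e,\hat e)$. There are at most $N^{1/3}$ large urns, each with $n_r\ge N_r>N^{2/3}$. Hence $\E\|\nu\|_\infty^2\le CN^{-1/3}$, so that
\[
\|\nu\|_\infty=O_p(1),\qquad\sqrt{N/\I}\,\|\nu\|_\infty=o_p(1).
\]
The definitions of $\Psi$ and $\Phi$ give
\begin{align*}
\|\Psi(\hat H;\eps,\nu+\Delta)\|&\le\|\Phi(\hat H;\eps)\|\,\|\nu\|_\infty+\|\Phi(\hat H;\eps)\|_\infty\|\Delta\|,\\
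\|\Psi(\hat H;\nu+\Delta,\nu+\Delta)\|&\le C\big(\|\hat H\|_F\|\nu\|_\infty^2+\|\hat H\|\,\|\Delta\|\,\|\nu\|_\infty+\|\hat H\|\,\|\Delta\|^2\big).
\end{align*}
Both right sides are $o_p(1)$, by \eqref{eq:means}--\eqref{eq:Hhat} and the bounds just stated. Therefore $\|\Psi(\hat H;\hat e,\hat e)-\Psi(H;\eps,\eps)\|=o_p(1)$, and \eqref{eq:oracle} gives
\[
\hat\kappa^2\hat q=2\tr(H\Omega H\Omega)+o_p(1).
\]
Adding the linear part yields $a'\hat\Sigma a=a'\Sigma_na+o_p(1)$.\qed

\end{document}
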